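\documentclass{article}
\usepackage[hscale=0.7,vscale=0.75]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage[square]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{property}{Property}
\newtheorem{claim}{Claim}

\newcommand{\dom}{\mathit{dom}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\NV}{\textsc{NValue}\xspace}
\newcommand{\AMNV}{\textsc{AtMost-NValue}\xspace}
\newcommand{\collapse}{\mathrm{NP}\subseteq\mathrm{coNP}/\mathrm{poly}}

\title{Order-Independent Kernels for NValue Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaspers and Szeider (IJCAI'11) reduced the consistency problem for \AMNV constraints to a kernel with $O(k^2)$ variables and domain values, where $k$ counts the holes in the domains. Holes refer to a linear ordering of the values that comes with the input, although the constraint itself depends on no ordering.

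\smallskip
We remove this dependence. Let $\kappa\le k$ be the least number of holes over all cyclic orderings of the values. This number is NP-hard to compute and can be arbitrarily smaller than $k$. We give a polynomial time algorithm that needs no ordering and returns an equivalent instance with $O(\kappa)$ variables, $O(\kappa)$ values, and $O(\kappa\log\log\kappa)$ intervals in total. The two linear bounds are optimal under the Exponential Time Hypothesis. In the bound on the values, an interval boundary shared by several domains with holes needs to be counted only once. In contrast, the number of distinct holes allows no polynomial kernel unless $\collapse$, even if no domain has more than one hole.
\end{abstract}

\section{Introduction}

Constraint solvers owe much of their strength to global constraints, which capture recurring requirements and come with dedicated propagation algorithms. One such requirement is that a set of tasks should use few distinct resources. It is expressed by the \AMNV constraint, which limits the number of different values taken by a set of variables. Deciding its consistency is NP-complete in general, but easy if every domain is an interval \citep{Bel01,BHHKW06}. \citet{BHHKQW08} proposed the number $k$ of \emph{holes} in the domains as a measure of the distance to the easy case, and proved fixed-parameter tractability. \citet{GS11} then showed that linear time preprocessing suffices to shrink an instance to a \emph{kernel} with $O(k^2)$ variables and values. Their journal article \citep{GS14} gives the same bound, and we know of no better published one.

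The number of holes depends on how the values are named. Machines or locations have no canonical order, and an unfortunate numbering fills the domains with holes. Other values, such as the hours of a day, are arranged on a circle, and every domain that wraps around contributes a hole. In both cases a guarantee in terms of $k$ may say nothing about a very simple instance.

Related questions have been studied for covering problems whose matrix is close to having consecutive ones. \citet{RS04} gave bounds and a branching scheme, and \citet{MW04} found that data reduction is very effective on such instances. \citet{NS15} showed that obtaining consecutive ones by deleting few rows is fixed-parameter tractable. \citet{Jan15} gave a fixed-parameter algorithm for hitting paths in a given graph of small cyclomatic number. These results provide no polynomial kernel for our problem when a good ordering is unknown.

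\paragraph{Results}
Is it enough for a small kernel that a good ordering \emph{exists}? We show that it is. Let $\kappa$ be the minimum number of holes over all cyclic orderings of the values. Our main result (Theorem~\ref{thm:kernel}) is a deterministic polynomial time reduction to an equivalent instance with
\[
O(\kappa)\text{ variables},\qquad O(\kappa)\text{ values},\qquad O(\kappa\log\log\kappa)\text{ intervals}.
\]
Thus the parameter of \citet{GS11} is replaced by one that is never larger and can be arbitrarily smaller, and the quadratic bounds on variables and values become linear. The number of values is even $O(\beta)$, where $\beta\le4\kappa$ is the minimum, over all cyclic orderings, of the number of \emph{distinct} boundary positions of the domains with holes. The result carries over to \NV. In exchange, the running time is polynomial rather than linear, and the kernel is a re-encoding that may have more holes than the input.

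We also delimit the result. Under the Exponential Time Hypothesis, neither linear bound can be made sublinear. Further, one might hope to count only distinct holes and to ignore the outer ends of the domains. This rules out a polynomial kernel unless $\collapse$, already for domains with at most one hole (Theorem~\ref{thm:distinct}).

\section{Formal Background}

\paragraph{Parameterized Complexity}
A \emph{parameter} assigns a non-negative integer to each instance of a problem. The problem is \emph{fixed-parameter tractable} (FPT) if an instance $\I$ with parameter $k$ can be decided in time $f(k)\cdot|\I|^{O(1)}$ for a computable $f$. Our algorithms are not told the value of the parameter. In asymptotic bounds, parameter values below $4$ are read as $4$.

\paragraph{Kernels}
A \emph{kernelization} maps each instance in polynomial time to an equivalent instance of the same problem, the \emph{kernel}, whose size is bounded by a computable function of the parameter. The kernel is \emph{polynomial} if this function is. Our lower bounds assume either that $\collapse$ is false, or the \emph{Exponential Time Hypothesis} (ETH), which excludes subexponential algorithms for 3-SAT \citep{IPZ01}.

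\paragraph{Global Constraints and Consistency}
Each variable $x$ has a finite domain $\dom(x)$, and an \emph{instantiation} gives each variable a value from its domain. A global constraint declares some instantiations legal, and it is \emph{consistent} if at least one is. A value $v\in\dom(x)$ is \emph{supported} if some legal instantiation assigns $v$ to $x$. Enforcing \emph{hyper arc consistency} (HAC) means deleting all unsupported values.

\paragraph{Encodings}
We call Boolean variables \emph{atoms}. The \emph{length} of a CNF formula is its number of literal occurrences. A formula \emph{encodes} a relation on some of its atoms if the restrictions of its satisfying assignments to these atoms form that relation. With one atom per gate, a circuit with $s$ gates of fan-in at most two has an encoding of length $O(s)$.

\section{NValue Constraints}

The \NV constraint \citep{PR99} requires that the number of different values taken by the variables in a set $X$ equals the value of a further variable. For \AMNV, this number must not exceed an integer $N$. An instance of the consistency problem for \AMNV is a tuple $\I=(X,D,\dom,N)$, where $D$ is an explicitly listed set of values that includes all domains. A \emph{solution} is a set of at most $N$ values that meets every domain. The instance is consistent if and only if it has a solution.

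The input lists $D$ in some linear order. The maximal sets of consecutive values in a domain are its \emph{intervals}. Two successive intervals of a domain enclose a \emph{hole}, which we identify with the pair of domain values bordering it. The parameter $k$ of \citet{GS11} is the number of holes, summed over all variables.

Now let $\sigma$ be any cyclic ordering of $D$, where $|D|\ge3$. We write $v^+$ and $v^-$ for the successor and predecessor of $v$, and we call the $|D|$ pairs $\{v,v^+\}$ \emph{links}. An \emph{arc} is a non-empty set of cyclically consecutive values, possibly all of $D$. A variable and its domain are \emph{broken} if the domain is not an arc. A set \emph{separates} a pair of values if it contains exactly one of them, and a \emph{cut} is a link separated by some broken domain. We define
\begin{itemize}
\item $p(\sigma)$, the number of broken variables;
\item $b(\sigma)$, the number of cuts;
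\item $h(\sigma)$, the number of holes, to which a variable whose domain has $t$ maximal arcs contributes $t-1$.
\end{itemize}
Our parameters are $\kappa=\min_\sigma h(\sigma)$ and $\beta=\min_\sigma b(\sigma)$. A domain with $t\ge2$ maximal arcs separates $2t\le4(t-1)$ links, and closing the input order to a circle creates no holes. Hence
\begin{equation}\label{eq:par}
p(\sigma)\le h(\sigma),\qquad b(\sigma)\le4h(\sigma),\qquad \beta\le4\kappa\le4k.
\end{equation}
Computing $\kappa$ is NP-hard: if the domains are the $m$ edges of a graph on $D$, then $\kappa=m-|D|$ exactly when the graph is Hamiltonian.

For an example, place $n$ values on a circle and take all $n$ arcs of some length $w<n$ as domains. Add the $m$ edges of an arbitrary graph on $s$ of the values. Then $\kappa\le m$ and $\beta\le2s$, whatever $w$ is. However, every value lies in $w$ of the arcs, and every pair of values is separated by at least two of them. In \emph{any} linear order, the intervals of these $n$ domains therefore have at least $2w+2(n-1)$ ends, which gives $k\ge w-1$.

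\subsection{Kernelization Algorithm}

The algorithm has four phases. The first two find a cyclic ordering with few cuts. The last two eliminate the unbroken variables.

To \emph{discard} a value is to delete it from $D$ and from all domains. To \emph{select} $v$ is to remove all variables whose domain contains $v$, discard $v$, and decrease $N$ by one. An instance is \emph{trivial} if $X$ or some domain is empty, $N\le1$, $N\ge|D|$, or $|D|\le5$. Whenever the current instance is trivial, we decide it directly. Once the answer is known, we return an equivalent instance of constant size.

\paragraph{Phase 1: Reduction}
Apply the following rules, one at a time, for as long as possible. The first three are the order-independent forms of the rules of \citet{GS11}.
\begin{description}
\item[Red-$\subseteq$:] If $\dom(x')\subseteq\dom(x)$ for distinct variables $x,x'$, remove $x$.
\item[Red-Dom:] If $v\ne v'$ and every domain containing $v'$ contains $v$, discard $v'$.
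\item[Red-Unit:] If some domain equals $\{v\}$, select $v$.
\item[Red-Large:] If $\dom(x)$ misses at most one value of $D$, remove $x$.
\end{description}

\paragraph{Phase 2: Ordering}
Call two values \emph{close} if exactly two domains separate them. Call a value \emph{plain} if it is close to exactly two values. Let $Y$ be the set of variables whose domain separates some plain value from a value close to it. Using Lemma~\ref{lem:delete} below, compute a set $Z\subseteq Y$ and a cyclic ordering $\pi$ in which no variable of $Y\setminus Z$ is broken.

\paragraph{Phase 3: Filtering}
A \emph{relaxed solution} is a set of at most $N$ values that meets all domains that are currently unbroken in $\pi$. Apply the following rule for as long as possible, restricting $\pi$ to the remaining values.
\begin{description}
\item[Red-Arc:] If $v$ belongs to no relaxed solution, discard $v$.
\end{description}
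The arcs that avoid $v$ become intervals when the circle is opened at $v$, so the greedy algorithm for intervals \citep{Bel01} tests the condition in polynomial time. If no broken variable remains at the end, answer ``consistent''.

\paragraph{Phase 4: Encoding}
Let $n=|D|$ and $b=b(\pi)$. Number the values along $\pi$ by the residues modulo $n$, so that $\{0,1\}$ is a cut. An integer used as a value stands for its residue. Let $\dots<c_{-1}<c_0=0<c_1<\cdots$ be the integers $c$ for which $\{c,c+1\}$ is a cut, so that $c_{i+b}=c_i+n$. The \emph{blocks} $B_i=\{c_{i-1}+1,\dots,c_i\}$, $1\le i\le b$, partition $D$. Every broken domain is a union of blocks.

For an integer $v$, let $g(v)$ be the least $r>v$ such that $\{v+1,\dots,r\}$ includes $D$ or an unbroken domain. The function $g$ is non-decreasing, and $g(v+n)=g(v)+n$. For integers $u\le v$ put
\[
d(u,v)=\max\{\,t\ge0 : g^t(u)\le v\,\},
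\]
and let $e_i=d(c_{i-1},c_i)$. If $N\ge\sum_{i=1}^b(e_i+2)$, answer ``consistent''.

Otherwise we describe a solution by the numbers $w_1,\dots,w_b$ of values that it spends on the blocks. Extend these numbers by $w_{i+b}=w_i$, and define $z_i$ for all integers $i$ by $z_0=0$ and $z_i-z_{i-1}=w_i$. Consider the following conditions.
\begin{itemize}
\item[(A)] $w_i\in\{e_i,e_i+1,e_i+2\}$ for $1\le i\le b$, and $w_1+\dots+w_b=N$.
\item[(B)] $z_j-z_i\ge d(c_i,c_j)$ for $0\le i<j\le2b$.
\item[(C)] Every broken domain includes a block $B_i$ with $w_i\ge1$.
\end{itemize}
Lemma~\ref{lem:formula} provides a formula for (A) and (B) with atoms $\xi_i$ that express $w_i\ge1$. For each broken variable $x$, add the clause $\bigvee\{\xi_i : B_i\subseteq\dom(x)\}$, and call the result $F$.

The output $\I^*$ has the literals over the atoms of $F$ as its values. It has one variable for each atom, whose domain consists of the two literals of this atom, and one variable for each clause, whose domain is the clause. Its bound $N^*$ is the number of atoms. The order in which the values are listed is fixed in Lemma~\ref{lem:list}. Passing through a CNF formula is a known route to kernels; see \citet{SX26} for a recent use.

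\subsection{Correctness and Kernel Size}

Each rule preserves consistency. For Red-$\subseteq$ and Red-Unit this is immediate, and for Red-Dom we can exchange $v'$ for $v$ in a solution. For Red-Large, recall that $N\ge2$, so a solution of the smaller instance can be enlarged to have at least two values, and then it meets $\dom(x)$. Red-Arc is correct because every solution is a relaxed solution. If Phase~3 ends without broken variables, then a relaxed solution exists and is a solution.

\begin{property}\label{prop:mono}
As long as the instance stays non-trivial, removing a variable, discarding a value, or selecting a value increases none of $p(\sigma)$, $b(\sigma)$, $h(\sigma)$, where $\sigma$ is restricted to the remaining values.
\end{property}

\noindent
Indeed, no domain gains a maximal arc. When $v$ is discarded, the new link $\{v^-,v^+\}$ can be a cut only if one of the two links that it replaces was a cut.

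We now analyze Phase~2. We use the following result of \citet{Cao16}: given a graph, one can find in polynomial time a vertex set whose deletion leaves an interval graph and whose size is at most $8$ times the minimum. The next lemma combines it with the complementation trick of \citet{Tuc71} and with the connection between row deletion and interval graphs used by \citet{NS15}.

\begin{lemma}\label{lem:delete}
After Phase~1, given $Y\subseteq X$, one can compute in polynomial time a set $Z\subseteq Y$ and a cyclic ordering $\pi$ in which no variable of $Y\setminus Z$ is broken, with the following guarantee. If some cyclic ordering breaks only $q$ variables of $Y$, then $|Z|\le8q$.
\end{lemma}
\begin{proof}
Fix a value $v_0$. For $x\in Y$, let $A_x$ be whichever of $\dom(x)$ and $D\setminus\dom(x)$ avoids $v_0$. Then $\dom(x)$ is an arc of a cyclic ordering if and only if $A_x$ is consecutive in the linear order obtained by opening the circle at $v_0$.

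Let $H$ be the intersection graph of the sets $A_x$ together with $8|Y|+1$ copies of $\{v\}$ for each $v\ne v_0$. Deleting the sets of the $q$ broken variables makes $H$ an interval graph. So Cao's algorithm finds a deletion set $W$ with $|W|\le8q\le8|Y|$. Let $Z$ consist of the variables whose vertex lies in $W$.

Compute an interval model of $H-W$ \citep{BL76}. For each $v\ne v_0$ some copy of $\{v\}$ survives; choose one. The chosen copies have pairwise disjoint intervals, which order $D\setminus\{v_0\}$ linearly. For $x\in Y\setminus Z$, the interval of $A_x$ meets exactly the chosen intervals of the members of $A_x$. Hence $A_x$ is consecutive. Appending $v_0$ and closing the circle gives $\pi$.
\end{proof}

Lemma~\ref{lem:delete} says nothing about the cuts of $\pi$, and a single broken domain might produce many. The next lemma shows that Phase~1 prevents this: $\pi$ is forced to share all but $O(b(\sigma))$ of its links with every ordering $\sigma$.

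\begin{lemma}\label{lem:order}
After Phase~2, every cyclic ordering $\sigma$ of $D$ satisfies
\[
b(\pi)\le520\,b(\sigma)\qquad\text{and}\qquad p(\pi)\le p(\sigma)+132\,b(\sigma).
\]
\end{lemma}
\begin{proof}
Since no rule of Phase~1 applies, we have:
\begin{itemize}
\item[(R1)] no domain includes the domain of another variable;
\item[(R2)] for any two distinct values $u,v$, some domain contains $u$ but not $v$;
\item[(R3)] every domain contains at least two values and misses at least two values.
\end{itemize}
We identify variables with their domains. Arcs, links, and cuts refer to $\sigma$ unless we say otherwise. By (R1), at most one unbroken domain begins at a value $v$, and at most one ends at $v$. We denote them by $R_v$ and $L_v$, respectively, if they exist. If the link $\{v,v^+\}$ is not a cut, then $L_v$ and $R_{v^+}$ exist by (R2), and no other domain separates this link.

Call $u$ \emph{inner} if none of the four links along $u^{--},u^-,u,u^+,u^{++}$ is a cut. At most $4b(\sigma)$ values are not inner.

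\begin{claim}\label{cl:inner}
If $u$ is inner, then $R_u\setminus R_{u^{++}}=\{u,u^+\}$, and the values close to $u$ are exactly $u^-$ and $u^+$. In particular, $u$ is plain.
\end{claim}
\begin{proof}
The domains $R_u,R_{u^+},R_{u^{++}}$ and $L_u,L_{u^-},L_{u^{--}}$ exist. By (R3), $R_u$ contains $u$ and $u^+$, the domain $R_{u^{++}}$ misses both, and $R_{u^+}$ misses $u$. Every $v\in R_u\setminus\{u,u^+\}$ lies in both $R_{u^+}$ and $R_{u^{++}}$. Otherwise one of these arcs would end before $v$ and be included in $R_u$, contrary to (R1). This proves the equation.

The values $u^-$ and $u^+$ are close to $u$ because the links at $u$ are not cuts. Let $v\notin\{u^-,u,u^+\}$. If $v\in R_u$, we have just found two domains that contain $v$ but not $u$. The case $v\in L_u$ is symmetric. In the remaining case, $L_u$ and $R_u$ contain $u$ but not $v$, and they are distinct by (R3). In each case (R2) supplies a third domain, which separates $u$ and $v$ in the opposite direction. So $v$ is not close to $u$.
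\end{proof}

\begin{claim}\label{cl:Z}
$|Z|\le128\,b(\sigma)$.
\end{claim}
\begin{proof}
A broken domain in $Y$ separates some plain value $u$ from a value $v$ close to $u$. Then $u$ is not inner, since otherwise $\{u,v\}$ would be a link that is not a cut, by Claim~\ref{cl:inner}. There are at most $4b(\sigma)$ choices for $u$, two for $v$, and two for a domain separating them. Thus $\sigma$ breaks at most $16b(\sigma)$ variables of $Y$, and Lemma~\ref{lem:delete} applies.
\end{proof}

Call a link $\{u,u^+\}$ \emph{good} if $u$ and $u^+$ are inner and none of $L_u,R_u,R_{u^+},R_{u^{++}}$ belongs to $Z$. A domain plays each of these four roles for at most one link. Hence at most $8b(\sigma)+4|Z|\le520\,b(\sigma)$ links are not good.

\begin{claim}\label{cl:good}
Every good link is a link of $\pi$ and is not a cut of $\pi$.
\end{claim}
\begin{proof}
Each of the four domains separates $u$ or $u^+$ from one of its two neighbors. By Claim~\ref{cl:inner} all four lie in $Y$, hence in $Y\setminus Z$, and so they are arcs of $\pi$. By (R1) there is a value in $R_{u^{++}}\setminus R_u$. When we open $\pi$ at this value, both $R_u$ and $D\setminus R_{u^{++}}$ are consecutive. So is their intersection $\{u,u^+\}$, which is therefore a link of $\pi$. The only domains separating it are $L_u$ and $R_{u^+}$, and these are unbroken in $\pi$.
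\end{proof}

Both orderings have $|D|$ links, so Claim~\ref{cl:good} gives the bound on $b(\pi)$. A domain that is broken in $\pi$ lies in $Z$ or outside $Y$. A domain outside $Y$ is either broken in $\sigma$ or equal to $R_u$ for a value $u$ that is not inner. Thus $p(\pi)\le|Z|+p(\sigma)+4b(\sigma)$, and Claim~\ref{cl:Z} completes the proof.
\end{proof}

We turn to Phase~4 and use its notation. Expressing circular covering problems through prefix sums with a fixed total goes back to \citet{BOR80}. Here Red-Arc ensures that it suffices to look at the cuts along two turns of the circle.

\begin{lemma}\label{lem:profile}
If $N\ge\sum_{i=1}^b(e_i+2)$, then the instance is consistent. Otherwise it is consistent if and only if some $w_1,\dots,w_b$ satisfy \textup{(A)}, \textup{(B)}, and \textup{(C)}.
\end{lemma}
\begin{proof}
A multiset of exactly $N$ values is described by a non-decreasing function $y\colon\mathbb Z\to\mathbb Z$ with $y(v+n)=y(v)+N$, where $y(v)-y(v-1)$ is the multiplicity of $v$. The multiset meets all unbroken domains if and only if
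\begin{equation}\label{eq:counter}
y(g(v))\ge y(v)+1\quad\text{for all }v.
\end{equation}
Indeed, $\{v+1,\dots,g(v)\}$ includes $D$ or an unbroken domain, and every unbroken domain $\{v+1,\dots,r\}$ has $g(v)\le r$. We call $y$ a \emph{counter} if it satisfies \eqref{eq:counter}.

\begin{claim}\label{cl:turn}
$g^N(v)\ge v+n$ for every integer $v$.
\end{claim}
\begin{proof}
By Red-Arc, $v$ lies in a relaxed solution. Repeating values if necessary, we obtain a counter $y$ with $y(v)>y(v-1)$. Then $y(g^N(v))\ge y(v)+N=y(v+n)>y(v+n-1)$, and $y$ is non-decreasing.
\end{proof}

Let $K_i=\{c_{i-1}+1,c_i\}\cup\{g^t(c_{i-1}) : 1\le t\le e_i\}\subseteq B_i$. This set meets every domain that meets $B_i$. To see this, note that such a domain either contains an end of $B_i$ or is an unbroken domain $\{l,\dots,r\}$ inside $B_i$. In the second case, take the largest $t$ with $g^t(c_{i-1})<l$. Then $l\le g^{t+1}(c_{i-1})\le r\le c_i$, so $g^{t+1}(c_{i-1})\in K_i$. Consequently $\bigcup_iK_i$ meets all domains, which proves the first statement. From now on let $N<\sum_i(e_i+2)$.

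Suppose there is a solution. Wherever it has more than $e_i+2$ values in $B_i$, replace them by $K_i$. Then add values, allowing repetitions, until there are exactly $N$, keeping the number $w_i$ of values in $B_i$ at most $e_i+2$. The resulting multiset satisfies (C) and has a counter $y$ with $y(c_i)=z_i$. Iterating \eqref{eq:counter} gives (B). In particular $w_i\ge e_i$, so (A) holds.

Conversely, assume (A), (B), and (C). Then $z$ is non-decreasing and $z_{i+b}=z_i+N$. We first show that $z_j-z_i\ge d(c_i,c_j)$ for \emph{all} integers $i\le j$, by induction on $j-i$. For $j-i\le b$ this follows from (B) by periodicity. Let $j-i>b$ and $t=d(c_i,c_j)$. If $t\le N$, then $z_j-z_i\ge N\ge t$. If $t>N$, then Claim~\ref{cl:turn} gives $g^{t-N}(c_{i+b})\le g^t(c_i)\le c_j$. By induction $z_j-z_{i+b}\ge t-N$, and hence $z_j-z_i\ge t$.

Now define
\[
y(v)=\max\{\,z_i+d(c_i,v) : i\in\mathbb Z,\ c_i\le v\,\}.
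\]
By the inequality just shown, every term is at most $z_j$ whenever $c_j\ge v$. So the maximum exists and $y(c_j)=z_j$. The function $y$ is non-decreasing and satisfies $y(v+n)=y(v)+N$. It satisfies \eqref{eq:counter} because $d(c_i,g(v))\ge d(c_i,v)+1$. Its multiset therefore meets all unbroken domains and has $w_i$ values in $B_i$. By (C) it meets the broken domains as well.
\end{proof}

Condition (B) consists of $\Theta(b^2)$ inequalities. Their right-hand sides are determined by one level and one rank per index. This is the idea behind the distance labels of \citet{GP08} for proper interval graphs, and we prove the form that we need. We write $[P]$ for $1$ if $P$ holds and for $0$ otherwise.

\begin{lemma}\label{lem:labels}
One can compute in polynomial time integers $\ell_0,\dots,\ell_{2b}$ and distinct integers $\psi_0,\dots,\psi_{2b}$ such that $d(c_i,c_j)=\ell_j-\ell_i-[\psi_i<\psi_j]$ for $0\le i<j\le2b$.
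\end{lemma}
\begin{proof}
Let $\ell_i=d(0,c_i)\le2n$, so that $g^{\ell_i}(0)\le c_i<g^{\ell_i+1}(0)$. Fix $i<j$, and put $t=\ell_j-\ell_i$ and $v=g^t(c_i)$. By monotonicity, $g^{t+1}(c_i)\ge g^{\ell_j+1}(0)>c_j$. If $t\ge1$, then also $g^{t-1}(c_i)\le g^{\ell_j}(0)\le c_j$, and if $t=0$, then $v<c_j$. Hence $d(c_i,c_j)=t-[v>c_j]$.

Give each index $i$ the key
\[
\bigl(g^{\ell_{2b}-\ell_i}(c_i),\ \dots,\ g(c_i),\ c_i,\ \infty\bigr),
\]
and compare keys lexicographically. The key of $i$ begins with $g^{\ell_{2b}-\ell_j}(v),\dots,g(v),v$, and the key of $j$ begins with the same iterates of $c_j$. As $g$ is non-decreasing, the key of $i$ is the larger one if $v>c_j$ and the smaller one if $v<c_j$. If $v=c_j$, then $t\ge1$, so the next entry is finite for $i$ and infinite for $j$. The key of $i$ is then again smaller. Thus the keys are distinct, and we let $\psi_i$ be the position of the key of $i$ in decreasing order.
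\end{proof}

We need to convert ranks by table lookups that use fewer clauses than the table has entries. Arranging a table in rows and columns and using wide clauses is a known technique; see \citet{KPS26}, who obtain optimal numbers of clauses. The following variant also keeps the length linear.

\begin{lemma}\label{lem:table}
Let $m$ be a power of $16$, and let $\tau\colon\{0,\dots,m-1\}\to\{0,\dots,m^2-1\}$ be given as a table. The relation $\tau(\mu)=\nu$ on binary numbers has an encoding with $O(m^{3/4})$ atoms and clauses and length $O(m)$, computable in polynomial time.
\end{lemma}
\begin{proof}
Split $\mu$ into two digits $\mu_1,\mu_2$ in base $m^{1/2}$, and $\nu$ into eight digits $\nu_1,\dots,\nu_8$ in base $m^{1/4}$. For each digit and each of its possible values, define an indicator atom, such as $\langle\mu_1=a\rangle$, as a conjunction of $O(\log m)$ literals. These definitions have total length $O(m^{1/2}\log m)$. For all $0\le a<m^{1/2}$, $1\le r\le8$, and $0\le c<m^{1/4}$, add the clause
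\[
\neg\langle\mu_1=a\rangle\ \vee\ \neg\langle\nu_r=c\rangle\ \vee\ \bigvee\bigl\{\langle\mu_2=a'\rangle : \text{digit $r$ of $\tau(am^{1/2}+a')$ is $c$}\bigr\}.
\]
Together these $8m^{3/4}$ clauses say that each digit of $\nu$ is correct. Each triple $(a,a',r)$ contributes one positive literal, so their total length is $8m+16m^{3/4}$.
\end{proof}

\begin{lemma}\label{lem:formula}
Represent each number $w_i-e_i$, $1\le i\le b$, by two bits. The conjunction of \textup{(A)}, \textup{(B)}, and the equivalences $\xi_i\leftrightarrow(w_i\ge1)$ has an encoding with $O(b)$ atoms, $O(b)$ clauses, and length $O(b\log\log b)$, computable in polynomial time.
\end{lemma}
\begin{proof}
The range of $w_i$ and the definition of $\xi_i$ take constant length for each $i$. A balanced tree of binary adders computes $\sum_i(w_i-e_i)$ with $O(\sum_{r\ge1}rb/2^r)=O(b)$ gates, and we compare the result with the constant $N-\sum_ie_i$. It remains to encode (B).

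Put $s_i=z_i-\ell_i$ and $s_{-1}=s_0$. For $1\le i\le2b$, Lemma~\ref{lem:labels} gives
\[
s_i-s_{i-1}=(w_i-e_i)-[\psi_{i-1}<\psi_i].
\]
As $w$ and $e$ have period $b$, this difference is bounded by a constant and depends on two input bits. By the same lemma, the inequality of (B) for $i<j$ reads $s_i\le s_j+[\psi_i<\psi_j]$. In the lexicographic order on pairs, this is
\begin{equation}\label{eq:lex}
(s_i,\psi_i)<(s_j+1,\psi_j).
\end{equation}

Let $M=2b+1$ and $m_r=16^{2^r}$, and let $r^*=O(\log\log b)$ be the least $r\ge0$ with $m_r\ge M$. For $0\le r\le r^*$, divide the indices $0,\dots,2b$ into consecutive \emph{$r$-groups} of size $m_r$, where the last group may be shorter. There is a single $r^*$-group. Each $(r+1)$-group is a union of $r$-groups, its \emph{children}.

For a group $Q=\{f,\dots,l\}$ and $i\in Q$, define
\[
P_Q(i)=\bigl(s_i-s_{f-1},\ |\{j\in Q:\psi_j<\psi_i\}|\bigr).
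\]
For $i<j$ in $Q$, condition \eqref{eq:lex} is equivalent to $P_Q(i)<P_Q(j)+(1,0)$. The \emph{summary} of $Q$ consists of its \emph{total} $s_l-s_{f-1}$ and the minimum and maximum of $P_Q$. For an $r$-group it has $O(\log m_r)$ bits.

The formula computes all summaries from the bottom up. For a $0$-group, a circuit of constant size computes the summary and tests \eqref{eq:lex} for all pairs in the group. Now let $Q$ be an $(r+1)$-group and $Q'$ one of its children. For $i\in Q'$, we obtain $P_Q(i)$ from $P_{Q'}(i)$ in two steps. We add the totals of the earlier children to the first component, and we convert the second component from a rank in $Q'$ to a rank in $Q$. This transformation preserves the order. The rank conversion is a fixed table with at most $m_r$ entries, all below $m_{r+1}=m_r^2$, so Lemma~\ref{lem:table} applies after padding.

Using two such lookups per child, we transform the minimum and the maximum of every child. We go through the children from left to right and maintain the sum of the totals, the minimum, and the maximum seen so far. For each child except the first, we test that the maximum over the earlier children is smaller than the transformed minimum of this child plus $(1,0)$. These tests verify \eqref{eq:lex} for exactly the pairs in different children, and the scan ends with the summary of $Q$. Apart from the lookups, it uses $O(\log m_r)$ gates per child.

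Unit clauses require all tests to succeed. Every pair $i<j$ is tested at the lowest level at which both indices share a group, so the formula expresses (B).

The circuits for the $0$-groups have total size $O(M)$. For $r<r^*$ there are at most $2M/m_r$ many $r$-groups. As a child, each accounts for $O(m_r^{3/4})$ atoms and clauses and for length $O(m_r)$. In total we obtain $O(M\sum_{r\ge0}m_r^{-1/4})=O(M)$ atoms and clauses, and length $O(M(r^*+1))$.
\end{proof}

The clauses for (C) can be long. They still form few intervals if the values of $\I^*$ are listed suitably.

\begin{lemma}\label{lem:list}
In polynomial time one can order $\xi_1,\dots,\xi_b$ linearly so that the clauses for \textup{(C)} have $O(p(\pi)+h(\sigma))$ intervals in total, for every cyclic ordering $\sigma$ of $D$.
\end{lemma}
\begin{proof}
Define the distance of two blocks as the number of variables that are broken in $\pi$ and whose domain includes exactly one of the two blocks. This distance satisfies the triangle inequality. Pick one value from each block and visit these values in the order $\sigma$. A domain with $t$ maximal arcs in $\sigma$ separates at most $2t$ successive pairs of this tour. So the blocks have a tour of length at most $2(p(\pi)+h(\sigma))$.

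Doubling a minimum spanning tree and taking shortcuts yields, without knowledge of $\sigma$, a tour that is at most twice as long. List the atoms $\xi_i$ along this tour. The number of intervals of a clause is at most one more than its contribution to the length of the tour.
\end{proof}

\noindent
In $\I^*$ we list the literals $\xi_i$ first, in this order, and then all other literals. We can now put the pieces together.

\begin{theorem}\label{thm:kernel}
There is a deterministic polynomial time algorithm that transforms an instance $\I$ of the consistency problem for \AMNV into an equivalent instance $\I^*$ such that, for every cyclic ordering $\sigma$ of the values of $\I$, the instance $\I^*$ has
\begin{itemize}
\item $O(b(\sigma))$ values,
\item at most $p(\sigma)+O(b(\sigma))$ variables, and
\item $O(h(\sigma)+b(\sigma)\log\log b(\sigma))$ intervals.
\end{itemize}
In particular, the problem has a kernel with $O(\kappa)$ variables, $O(\beta)\subseteq O(\kappa)$ values, and $O(\kappa\log\log\kappa)$ intervals, where $\kappa$ is the minimum number of holes over all cyclic orderings.
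\end{theorem}
\begin{proof}
Each rule application removes a variable or a value, so all phases run in polynomial time. A solution of $\I^*$ contains exactly one literal of each atom. Hence $\I^*$ is consistent if and only if $F$ is satisfiable. By Lemmas~\ref{lem:profile} and~\ref{lem:formula} and the correctness of the rules, this holds if and only if $\I$ is consistent.

Fix $\sigma$. By Property~\ref{prop:mono} and Lemma~\ref{lem:order}, Phase~4 starts with $b(\pi)=O(b(\sigma))$ and $p(\pi)\le p(\sigma)+O(b(\sigma))$, where the right-hand sides refer to $\I$. The formula $F$ has $O(b(\pi))$ atoms and $p(\pi)+O(b(\pi))$ clauses, which gives the first two bounds. The third follows from Lemmas~\ref{lem:formula} and~\ref{lem:list}, Property~\ref{prop:mono}, and \eqref{eq:par}. For the last statement, apply the bounds to orderings that minimize $h$ and $b$, respectively.
\end{proof}

The kernel extends to \NV. Here $\kappa$ refers to the domains of the variables in $X$ only.

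\begin{corollary}
The consistency problem for \NV has a kernel with $O(\kappa)$ variables, $O(\kappa)$ values, and $O(\kappa\log\log\kappa)$ intervals.
\end{corollary}
\begin{proof}
We argue as \citet{BHHKW06}. The largest number $N_{\max}$ of different values in an instantiation of $X$ is the size of a maximum matching between variables and values. Reassigning one variable changes the number of different values by at most one, so the attainable numbers form an interval that ends at $N_{\max}$. Let $N$ be the largest permitted count that is at most $N_{\max}$. If there is none, the constraint is inconsistent. Otherwise it is consistent exactly when \AMNV with bound $N$ is. Apply Theorem~\ref{thm:kernel} and permit the counts $0,\dots,N^*$ in the output.
\end{proof}

\subsection{FPT Algorithm and HAC}

The bound on the values does not involve the number of broken variables. So $\beta$ alone controls the exponential part of complete propagation.

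\begin{corollary}
For an \AMNV constraint, consistency can be decided and HAC can be enforced in time $2^{O(\beta)}\cdot|\I|^{O(1)}$.
\end{corollary}
\begin{proof}
For consistency, try all subsets of the $O(\beta)$ values of $\I^*$. A value $v\in\dom(x)$ is supported if and only if some solution contains $v$, that is, if and only if selecting $v$ gives a consistent instance. By Property~\ref{prop:mono}, each of these $|D|$ instances is trivial or has parameter at most $\beta$.
\end{proof}

\section{Kernel Lower Bounds}

Known lower bounds show that Theorem~\ref{thm:kernel} is tight in several respects. Let $\gamma=\min_\sigma(p(\sigma)+b(\sigma))$. Written as an incidence matrix, the kernel has $O(\gamma^2)$ bits.

\begin{theorem}\label{thm:tight}
The following hold for the consistency problem for \AMNV.
\begin{enumerate}
\item[(i)] Under ETH, no polynomial time algorithm reduces all instances to equivalent ones with $o(k)$ values, or to equivalent ones with $o(k)$ variables. The same holds with $\kappa$ in place of $k$.
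\item[(ii)] Unless $\collapse$, there is no polynomial kernel for the parameter $\beta$, nor for the parameter $\min_\sigma p(\sigma)$.
\item[(iii)] Unless $\collapse$, there is no kernel with $O(\gamma^{2-\varepsilon})$ bits for any $\varepsilon>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Under ETH, \textsc{Vertex Cover} on graphs with $m$ edges and no isolated vertices has no $2^{o(m)}$ time algorithm \citep{IPZ01}. With the edges as domains we have $\kappa\le k\le m$. Up to polynomial factors, an instance can be decided in time $2^{|D|}$ by enumeration, and in time $2^{|X|}$ by dynamic programming over sets of variables. Either reduction would thus give a $2^{o(m)}$ time algorithm.

(ii) Unless $\collapse$, \textsc{Hitting Set} has no polynomial kernel when parameterized by the number of elements, nor when parameterized by the number of sets \citep{DLS14}. Our problem is \textsc{Hitting Set} for the family of domains, and $b(\sigma)\le|D|$ and $p(\sigma)\le|X|$.

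(iii) Unless $\collapse$, \textsc{Dominating Set} on $s$ vertices cannot be reduced in polynomial time to instances of any problem with $O(s^{2-\varepsilon})$ bits \citep{JP17}. With the closed neighborhoods as domains we have $\gamma\le2s$.
\end{proof}

By part (ii), the term $p(\sigma)$ cannot be dropped in general. Suppose, however, that each domain has at most one hole in the input order, and let $\sigma$ be this order closed to a circle. Then there are only $O(b(\sigma)^4)$ distinct broken domains, so the number of cuts alone gives a polynomial kernel. Cuts arise both next to a hole and at the outer ends of a broken domain. We show that the outer ends must be counted. The number of \emph{distinct holes} of an instance is the number of pairs of values that form a hole of at least one domain in the input order.

\begin{theorem}\label{thm:distinct}
Unless $\collapse$, the consistency problem for \AMNV, parameterized by the number of distinct holes, has no polynomial kernel. This holds even if each domain has at most one hole.
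\end{theorem}
\begin{proof}
We use cross-composition \citep{BJK14}. It suffices to transform, in polynomial time, any $t$ graphs on a common set of $s\ge2$ vertices into one instance that is consistent exactly when one of the graphs is $3$-colorable, and whose parameter is polynomial in $s+\log t$. By repeating graphs we may assume $t=2^q$.

Take $q$ atoms that select a graph, and two atoms per vertex. For each pair of vertices, impose a relation on their four atoms and the $q$ selector atoms. It states that both vertices receive one of three colors, and that these colors differ if the pair is an edge of the selected graph. These $\binom s2$ relations of arity $r=q+4$ are simultaneously satisfiable if and only if one of the graphs is $3$-colorable. We express each relation with $O(r)$ distinct holes.

The values are divided into consecutive \emph{segments}. Each segment is a domain, and $N$ is the number of segments, so a solution picks exactly one value from each. As in \citet{Jan15}, prefixes and suffixes of segments then express inequalities. A \emph{register} is a segment whose values are named $0,\dots,2^r-1$ in this order. A \emph{switch} is a segment with two values named $0,1$, and it is labeled by an atom. We force successive switches with the same label to agree by two domains, each consisting of the value $0$ of one switch and the value $1$ of the other.

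A \emph{step} consists of a register $A$, a switch, and a register $A'$, placed directly after each other, and of two non-decreasing integer functions $f_0,f_1$. For all $\delta\in\{0,1\}$ and $0\le c<2^r$, we introduce a domain that consists of
\begin{itemize}
\item the values of $A$ that are greater than $c$,
\item the value $1-\delta$ of the switch, and
\item the values of $A'$ that are at most $f_\delta(c)$.
\end{itemize}
Picks $a,e,a'$ from the three segments meet all these domains if and only if $a'\le f_e(c)$ for every $c\ge a$, that is, if and only if $a'\le f_e(a)$. Each of the domains has at most one hole, which skips the other value of the switch. So a step contributes at most two distinct holes.

Consider one relation. Identify an assignment $\alpha_1,\dots,\alpha_r$ to its atoms with the number $\nu=\sum_j2^{j-1}\alpha_j$, and the relation with a set $W$ of such numbers. Build a chain of $2r+1$ steps in which successive steps share a register. A singleton domain forces the first register to $0$.
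\begin{itemize}
\item For $1\le j\le r$, step $j$ is labeled by the $j$th atom and has $f_\delta(a)=a+2^{j-1}\delta$.
\item Step $r+1$ has an arbitrary label and $f_0(a)=f_1(a)=a-[a\notin W]$. This function is non-decreasing for every $W$.
\item For $1\le j\le r$, step $r+1+j$ is labeled by the $j$th atom and has $f_\delta(a)=a-2^{j-1}\delta$.
\end{itemize}
By monotonicity, the pick in the last register is at most $\nu-[\nu\notin W]-\nu$. As it is non-negative, $\nu\in W$. Conversely, if $\nu\in W$, then taking equality in every step gives picks within the range of the registers.

We place the chains of all relations side by side. The instance is consistent exactly when the relations are simultaneously satisfiable. It can be built in time polynomial in $s$ and $2^r=16t$, and each domain has at most one hole. It has $O(s^2r)$ switches and therefore $O(s^2(1+\log t))$ distinct holes.
\end{proof}

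\noindent
\emph{Remark:} If we join consecutive values by edges and add one edge for each distinct hole, then a domain with at most one hole becomes a path. So the restricted problem of Theorem~\ref{thm:distinct} is FPT by the algorithm of \citet{Jan15} for hitting paths, parameterized by the cyclomatic number. Jansen also notes that the general path problem has no polynomial kernel. Theorem~\ref{thm:distinct} obtains this for paths that use at most one edge outside a fixed Hamiltonian path.

\section{Conclusion}

Preprocessing for \AMNV and \NV does not have to rely on a good ordering of the values. In polynomial time, an instance can be reduced to a number of variables and values that is linear in the number of holes under its best cyclic ordering, which is optimal under ETH. The reason is that simple reduction rules make such an ordering almost rigid, so that all but a few of its links can be recovered. On the negative side, the number of distinct holes is too weak a parameter for a polynomial kernel, unless $\collapse$.

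Our constants are large, and we make no claim about practical performance. We leave open whether the same bounds can be reached in near-linear time, and whether they extend to values arranged in a tree, with domains that are unions of paths.

\begin{thebibliography}{99}

\bibitem[Bartholdi et~al.(1980)]{BOR80}
J.~J. Bartholdi, J.~B. Orlin, and H.~D. Ratliff.
Cyclic scheduling via integer programs with circular ones.
\emph{Oper. Res.}, 28(5):1074--1085, 1980.

\bibitem[Beldiceanu(2001)]{Bel01}
N.~Beldiceanu.
Pruning for the minimum constraint family and for the number of distinct values constraint family.
In \emph{CP 01}, pp. 211--224, 2001.

\bibitem[Bessi{\`e}re et~al.(2006)]{BHHKW06}
C.~Bessi{\`e}re, E.~Hebrard, B.~Hnich, Z.~Kiziltan, and T.~Walsh.
Filtering algorithms for the NValue constraint.
\emph{Constraints}, 11(4):271--293, 2006.

\bibitem[Bessi{\`e}re et~al.(2008)]{BHHKQW08}
C.~Bessi{\`e}re, E.~Hebrard, B.~Hnich, Z.~Kiziltan, C.-G. Quimper, and T.~Walsh.
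The parameterized complexity of global constraints.
In \emph{AAAI 08}, pp. 235--240, 2008.

\bibitem[Bodlaender et~al.(2014)]{BJK14}
H.~L. Bodlaender, B.~M.~P. Jansen, and S.~Kratsch.
Kernelization lower bounds by cross-composition.
\emph{SIAM J. Discrete Math.}, 28(1):277--305, 2014.

\bibitem[Booth and Lueker(1976)]{BL76}
K.~S. Booth and G.~S. Lueker.
Testing for the consecutive ones property, interval graphs, and graph planarity using PQ-tree algorithms.
\emph{J. Comput. Syst. Sci.}, 13(3):335--379, 1976.

\bibitem[Cao(2016)]{Cao16}
Y.~Cao.
Linear recognition of almost interval graphs.
In \emph{SODA 16}, 2016. Full version: arXiv:1403.1515.

\bibitem[Dom et~al.(2014)]{DLS14}
M.~Dom, D.~Lokshtanov, and S.~Saurabh.
Kernelization lower bounds through colors and IDs.
\emph{ACM Trans. Algorithms}, 11(2), article 13, 2014.

\bibitem[Gaspers and Szeider(2011)]{GS11}
S.~Gaspers and S.~Szeider.
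Kernels for global constraints.
In \emph{IJCAI 11}, 2011. arXiv:1104.2541.

\bibitem[Gaspers and Szeider(2014)]{GS14}
S.~Gaspers and S.~Szeider.
Guarantees and limits of preprocessing in constraint satisfaction and reasoning.
\emph{Artif. Intell.}, 216:1--19, 2014.

\bibitem[Gavoille and Paul(2008)]{GP08}
C.~Gavoille and C.~Paul.
Optimal distance labeling for interval graphs and related graph families.
\emph{SIAM J. Discrete Math.}, 22(3):1239--1258, 2008.

\bibitem[Impagliazzo et~al.(2001)]{IPZ01}
R.~Impagliazzo, R.~Paturi, and F.~Zane.
Which problems have strongly exponential complexity?
\emph{J. Comput. Syst. Sci.}, 63(4):512--530, 2001.

\bibitem[Jansen(2015)]{Jan15}
B.~M.~P. Jansen.
On structural parameterizations of Hitting Set: Hitting paths in graphs using 2-SAT.
In \emph{WG 15}, 2015. arXiv:1507.05890.

\bibitem[Jansen and Pieterse(2017)]{JP17}
B.~M.~P. Jansen and A.~Pieterse.
Sparsification upper and lower bounds for graph problems and not-all-equal SAT.
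\emph{Algorithmica}, 79(1):3--28, 2017.

\bibitem[Krapivin et~al.(2026)]{KPS26}
A.~Krapivin, B.~Przybocki, and B.~Subercaseaux.
The CNF encoding complexity of Boolean functions.
arXiv:2611.05614, 2026.

\bibitem[Mecke and Wagner(2004)]{MW04}
S.~Mecke and D.~Wagner.
Solving geometric covering problems by data reduction.
In \emph{ESA 04}, 2004.

\bibitem[Narayanaswamy and Subashini(2015)]{NS15}
N.~S. Narayanaswamy and R.~Subashini.
Obtaining matrices with the consecutive ones property by row deletions.
\emph{Algorithmica}, 71(3):758--773, 2015.

\bibitem[Pachet and Roy(1999)]{PR99}
F.~Pachet and P.~Roy.
Automatic generation of music programs.
In \emph{CP 99}, pp. 331--345, 1999.

\bibitem[Ruf and Sch{\"o}bel(2004)]{RS04}
N.~Ruf and A.~Sch{\"o}bel.
Set covering with almost consecutive ones property.
\emph{Discrete Optim.}, 1(2):215--228, 2004.

\bibitem[Sheng and Xiao(2026)]{SX26}
Z.~Sheng and M.~Xiao.
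A near-linear element-kernel for $d$-Hitting Set.
arXiv:2609.06512, 2026.

\bibitem[Tucker(1971)]{Tuc71}
A.~Tucker.
Matrix characterizations of circular-arc graphs.
\emph{Pacific J. Math.}, 39(2):535--545, 1971.

\end{thebibliography}
\end{document}
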